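\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf A vector form of Tomaszewski's inequality:\\ normed planes and spaces of cotype 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(\eps_i)$ be a Rademacher sequence, let $v_1,\dots,v_n$ be vectors in a real normed space $E$, and let $a_i$ be real numbers with $|a_i|\le\|v_i\|$. Tomaszewski's inequality, proved by Keller and Klein, says that
$P(|\sum a_i\eps_i|\le\|\sum \eps_iv_i\|)\ge\frac12$
when the $v_i$ are orthogonal vectors in a Hilbert space. We prove this inequality for arbitrary vectors and arbitrary norms when $\dim E\le2$. The constant $\frac12$ is optimal. The inequality fails for a norm on $\R^3$, and the best constant valid for all norms on $\R^d$ has order $d^{-1/2}$. In any dimension, the bound $\frac12$ holds with $\|\sum\eps_iv_i\|$ multiplied by a fixed factor if and only if $E$ has cotype 2, and the least such factor equals the cotype constant up to absolute constants. Our method also shows that $r$ independently signed sums of squares of linear forms in $r+1$ variables have a common nontrivial real zero with probability at least $2^{-r}$, which is sharp.
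\end{abstract}

\section{Introduction}

Let $\eps_1,\eps_2,\dots$ be independent random variables, each uniform on $\{-1,1\}$. Tomaszewski asked (see Guy \cite{Gu86}) whether
\begin{equation}\label{tom}
P\left(\Big|\sum_{i=1}^na_i\eps_i\Big|\le\Big(\sum_{i=1}^na_i^2\Big)^{1/2}\right)\ge\frac12
\end{equation}
for all real $a_1,\dots,a_n$. Holzman and Kleitman \cite{HK92} obtained the bound $\frac38$. After further partial results, Keller and Klein \cite{KK22} proved (\ref{tom}) by a long case analysis. The companion conjecture of Hitczenko and Kwapie\'n was settled by Hollom and Portier \cite{HP23}, following work of Dvo\v{r}\'ak and Klein \cite{DK22}.

While both problems were open, Hu, Lan and Sun \cite{HLS21} looked for structure behind (\ref{tom}). They restated it in terms of the sign of a quadratic form, in terms of the cuts of a weighted complete graph, and as the existence of a pairing of the sign sums. Their quadratic form is our starting point. If $(e_i)$ is orthonormal, it equals
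$$
\sum_{i\ne j}a_ia_j\eps_i\eps_j=\Big(\sum_i a_i\eps_i\Big)^2-\Big\|\sum_i\eps_ia_ie_i\Big\|^2 .
$$
So (\ref{tom}) compares a scalar sum with a vector sum that has the \emph{same signs} and terms of the same lengths. We ask how far this comparison depends on orthogonality, and on the norm.

Let $E\ne\{0\}$ be a real normed space. Call $(a_i,v_i)_{i\le n}\subset\R\times E$ \emph{admissible} if $|a_i|\le\|v_i\|$ for all $i$, and write
$$
S=\sum_{i=1}^na_i\eps_i,\qquad Z=\sum_{i=1}^n\eps_iv_i .
$$
Define
\begin{eqnarray*}
T(E)&=&\inf\left\{P(|S|\le\|Z\|):\ n\in\mathbb N,\ (a_i,v_i)_{i\le n}\ \mbox{admissible}\right\},\\
K(E)&=&\inf\left\{K>0:\ P(|S|\le K\|Z\|)\ge\tfrac12\ \mbox{for all admissible families}\right\}.
\end{eqnarray*}
If $n=2$, $v_2=-v_1\neq 0$ and $a_1=a_2=\|v_1\|$, then $P(|S|\le K\|Z\|)=\frac12$ for every $K$. Thus $T(E)\le\frac12$, and no factor $K$ can raise the bound above $\frac12$.

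Two cases follow from earlier work. If $E=\R$, we may take $v_i\ge0$. Then $Z-S$ and $Z+S$ are increasing functions of the signs, and Harris's inequality \cite{Ha60} gives $T(\R)=\frac12$. If $E$ is a Hilbert space, then $\|Z\|^2-S^2$ is a quadratic form with nonnegative mean, and \cite[Theorem 1.4]{DK22} gives $T(E)>0.035$. We know of no better earlier bound, even for the Euclidean plane.

Our main result is that
$$
T(E)=\tfrac12\quad\mbox{for every two-dimensional normed space }E
$$
(Theorem \ref{thm-plane}). This is a special case of a sharp inequality for convex cones in $\R^3$. Its proof is a reflection argument and needs no numerical estimates. The same idea, with the Borsuk--Ulam theorem, gives a sharp bound for random systems of quadratic equations of any size (Theorem \ref{thm-quad}).

We then determine, up to absolute constants, what remains true in higher dimensions. The factor $K(E)$ is comparable to the cotype 2 constant of $E$ (Theorem \ref{thm-cotype}). In particular, the exact bound $\frac12$ holds in all Hilbert spaces with one absolute factor. Without a factor, the bound $\frac12$ fails for a three-dimensional space, and the infimum of $T(E)$ over $d$-dimensional spaces has order $d^{-1/2}$ (Theorem \ref{thm-dim}).

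Our results neither use nor imply the theorem of Keller and Klein. We do not know whether $T(E)=\frac12$ for Euclidean spaces of dimension at least 3. A positive answer in all dimensions would contain (\ref{tom}).

Section 2 treats normed planes and gives the analogues of the cut and pairing formulations of \cite{HLS21}. Section 3 deals with cotype, and Section 4 with the dependence on the dimension.

\section{The inequality in normed planes}

By an open convex cone we mean an open convex set that is closed under multiplication by positive numbers. This section is devoted to the next two theorems and their consequences.

\begin{thm}\label{thm-plane}
Let $E$ be a real normed space of dimension at most $2$. If $v_1,\dots,v_n\in E$ and $a_1,\dots,a_n\in\R$ satisfy $|a_i|\le\|v_i\|$, then
$$
P\left(\Big|\sum_{i=1}^na_i\eps_i\Big|\le\Big\|\sum_{i=1}^n\eps_iv_i\Big\|\right)\ge\frac12 .
$$
\end{thm}

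\begin{thm}\label{thm-cone}
Let $\Gamma$ be an open convex cone in $\R^D$, where $D\le3$. If none of $p_1,\dots,p_n\in\R^D$ lies in $\Gamma\cup(-\Gamma)$, then
$$
P\left(\sum_{i=1}^n\eps_ip_i\in\Gamma\right)\le\frac14 .
$$
\end{thm}

Theorem \ref{thm-plane} follows from Theorem \ref{thm-cone} and the symmetry of the signs, on taking
\begin{equation}\label{light}
\Gamma=\{(t,z)\in\R\times E:\ t>\|z\|\},\qquad p_i=(a_i,v_i).
\end{equation}
Both theorems extend to arbitrary independent symmetric random variables in place of the $\eps_i$, by conditioning on the absolute values.

\subsection{A reflection lemma}

Write $\eps=(\eps_1,\dots,\eps_n)$.

\begin{lem}\label{lem-refl}
Let $f_1,\dots,f_n:\{-1,1\}^n\to\{-1,1\}$ be odd functions such that $f_i$ does not depend on the $i$-th coordinate. Put $f_{n+1}=f_1$. Then
$$
\sum_{i=1}^nP\big(f_i(\eps)\ne f_{i+1}(\eps)\big)\ge1 .
$$
\end{lem}

\noindent{\bf Proof.} For a sign vector $s$, let $s^{(i)}$ be $s$ with its first $i$ coordinates negated. Put $g_i=f_i(s^{(i-1)})$ for $1\le i\le n+1$. Since $g_{n+1}=f_1(-s)=-g_1$, there is an $i\le n$ with $g_i\ne g_{i+1}$. As $f_i$ ignores the $i$-th coordinate, $g_i=f_i(s^{(i)})$. Therefore
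$$
f_i(s^{(i)})\ne f_{i+1}(s^{(i)}).
$$
So the $n$ events $\{f_i(\eps^{(i)})\ne f_{i+1}(\eps^{(i)})\}$ cover the sample space. Each $\eps^{(i)}$ has the same law as $\eps$, and the lemma follows. \fin

\begin{rem}
Negating an initial block of signs is the classical reflection principle. It is applied at a stopping time in \cite{BNR02} and \cite{KK22}. Here all initial blocks are used, and each coordinate is reflected at a moment when it has no effect. The model is Schwarz's unfolding of a closed path that touches every side of a triangle. Averaging over sign changes also underlies Wendel's theorem \cite{We62} and the sign-invariant model of linear programming \cite{AM85}.
\end{rem}

\subsection{Proof of Theorem \ref{thm-cone}}

Replacing $\Gamma$ by $\Gamma\times\R^{3-D}$, we may assume $D=3$. Put
$$
X(s)=\sum_is_ip_i,\qquad F=\{s\in\{-1,1\}^n:\ X(s)\in\Gamma\},
$$
and assume $F\neq\varnothing$. Since $\Gamma\ne\R^3$, we have $0\notin\Gamma$. Hence $F$ and $-F$ are disjoint.

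{\it Step 1: functionals in convex position.} Fix $e\in\Gamma$. The linear functionals $\varphi$ with $\varphi(e)=1$ form an affine plane $H$. The set
$$
B=\{\varphi\in H:\ \varphi\ge0\ \mbox{on}\ \Gamma\}
$$
is convex, and it is compact because $e$ is an interior point of $\Gamma$. Each $\varphi\in B$ is strictly positive on the open set $\Gamma$.

The subspace $\R p_i$ does not meet $\Gamma$. By the separation theorem, some $\varphi\in B$ vanishes at $p_i$. The set $\{\varphi\in H:\varphi(p_i)=0\}$ is a line or all of $H$, so it contains a point $\varphi_i$ of the boundary of $B$ in $H$.

Relabel so that $\varphi_1,\dots,\varphi_n$ are in cyclic order on this boundary. If $B$ has empty interior, order them along the line containing it. An open half-plane meets the boundary of a planar convex body in a connected set. So in either case we have the following property.
\begin{quote}
$(*)$ If $x\in\R^3$ and all $\varphi_i(x)\ne0$, then the cyclic sequence $\varphi_1(x),\dots,\varphi_n(x)$ changes sign at most twice.
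\end{quote}

{\it Step 2: removing ties.} The $\varphi_i$ are not all equal, since otherwise $\varphi_1(X(s))=0$ for every $s$ and $F$ is empty. Fix $j$ and $s$, and consider the linear function
$$
(p_1',\dots,p_n')\longmapsto\varphi_j\Big(\sum_is_ip_i'\Big)\quad\mbox{on}\quad\ker\varphi_1\times\cdots\times\ker\varphi_n .
$$
It is not identically zero, because $\varphi_j$ does not vanish on $\ker\varphi_i$ when $\varphi_i\ne\varphi_j$. We can therefore choose $p_i'\in\ker\varphi_i$ close to $p_i$ such that, with $X'(s)=\sum_is_ip_i'$, all the numbers $\varphi_j(X'(s))$ are nonzero, and they are positive for $s\in F$.

{\it Step 3: counting sign changes.} Let $f_j(s)$ be the sign of $\varphi_j(X'(s))$. This function is odd. It does not depend on $s_j$, since $\varphi_j(p'_j)=0$. Let $N(s)$ be the number of sign changes in the cyclic sequence $f_1(s),\dots,f_n(s)$. Then $N\le2$ by $(*)$, and $N=0$ on $F\cup(-F)$. By Lemma \ref{lem-refl},
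$$
1\le\E N(\eps)\le2\big(1-2P(\eps\in F)\big).
$$
Hence $P(\eps\in F)\le\frac14$. \fin

\subsection{Cuts and pairings}

The combinatorial form of (\ref{tom}) in \cite[Theorem 2.4]{HLS21} concerns the complete graph with edge weights $l_il_j$. These are the weights $l_il_j|u_i-u_j|^2$ for the vertices $u_i$ of a regular simplex with unit edges. We obtain the same conclusion for arbitrary points on a circle.

\begin{cor}
Let $u_1,\dots,u_n$ lie on the Euclidean unit circle, let $l_i\ge0$, and give the edge $\{i,j\}$ the weight $w_{ij}=l_il_j|u_i-u_j|^2$. Then for at least half of the sets $J\subseteq\{1,\dots,n\}$, the edges between $J$ and its complement carry at least half of the total weight.
\end{cor}

\noindent{\bf Proof.} Take $a_i=l_i$ and $v_i=l_iu_i$ in Theorem \ref{thm-plane}. Then $S^2-\|Z\|^2=\sum_{i<j}w_{ij}\eps_i\eps_j$. For $J=\{i:\eps_i=1\}$, this is the uncut weight minus the cut weight. \fin

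The next statement comes from adding one more summand, a device used by Dzindzalieta \cite{Dz14} and in \cite{HLS21}.

\begin{cor}\label{cor-pair}
Under the assumptions of Theorem \ref{thm-cone}, let $p_0$ be a boundary point of $\Gamma$. Arrange the $2^n$ values
$$
t(s)=\inf\Big\{t\in\R:\ tp_0+\sum_{i=1}^ns_ip_i\in\Gamma\Big\}\in[-\infty,\infty]
$$
as $t_1\le\cdots\le t_{2^n}$, and put $M=2^{n-1}$. Then $t_k\ge-t_{M+1-k}$ for $1\le k\le M$.
\end{cor}

\noindent{\bf Proof.} Since $\Gamma+\overline\Gamma\subseteq\Gamma$, we have $tp_0+X(s)\in\Gamma$ for all $t>t(s)$. For the same reason $-p_0\notin\Gamma$. Thus Theorem \ref{thm-cone} applies to $tp_0,p_1,\dots,p_n$ for each real $t$, and gives
$$
\#\{s:t(s)<t\}+\#\{s:t(s)<-t\}\le M .
$$
If $t_k<t<-t_{M+1-k}$, the left side is at least $M+1$, which is impossible. \fin

To see the analogy with \cite[Theorem 2.6]{HLS21}, compute $t(s)$ for the Euclidean cone (\ref{light}) with $p_0=(1,e_0)$, $p_i=(a_i,a_ie_i)$ and $\sum a_i^2=1$. A positive sign sum $x$ gives $t(s)=\frac12(x^{-1}-x)$. For two such sums $x,x'$, the inequality $t(s)\ge-t(s')$ says exactly that $xx'\le1$.

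\subsection{Systems of quadratic equations}

Apply Theorem \ref{thm-cone} to the cone of positive definite $2\times2$ matrices. It says that a randomly signed sum of squares of linear forms in two variables has a nontrivial real zero with probability at least $\frac12$. This has a sharp extension to any number of equations.

\begin{thm}\label{thm-quad}
For $1\le j\le r$ and $1\le i\le n$, let $\ell_{ji}$ and $m_{ji}$ be real linear forms on $\R^{r+1}$, and let $\eps_{ji}$ be independent Rademacher variables. With probability at least $2^{-r}$, the system
$$
\sum_{i=1}^n\eps_{ji}\,\ell_{ji}(x)\,m_{ji}(x)=0,\qquad j=1,\dots,r,
$$
has a solution $x\in\R^{r+1}\setminus\{0\}$.
\end{thm}

\begin{rem}
Equality holds for the system $\eps_{j1}x_0^2+\eps_{j2}x_j^2=0$, $1\le j\le r$. For diagonal forms, solvability means that the origin lies in the convex hull of the $r+1$ columns of coefficients. When the columns are in general position, the probability is exactly $2^{-r}$ by Wendel's theorem \cite{We62}.
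\end{rem}

\noindent{\bf Proof of Theorem \ref{thm-quad}.} For an array of signs $s=(s_{ji})$, let $Q^s:\R^{r+1}\to\R^r$ have the components $\sum_is_{ji}\ell_{ji}m_{ji}$. Having no zero on the unit sphere is an open condition on the coefficients. So it suffices to prove the theorem for a dense set of forms $\ell_{ji},m_{ji}$.

Fix $s$, and restrict the $r$ components of $Q^s$ to the hyperplane $x_0=0$. Their resultant is a polynomial in the coefficients of the $\ell_{ji}$ and $m_{ji}$. It is nonzero when $\ell_{j1}=m_{j1}=x_j$ and the other forms vanish. We may thus assume that it is nonzero for every $s$. The complex projective zero set of $Q^s$ then misses a hyperplane, so it is finite. By B\'ezout's theorem, $Q^s$ has at most $2^{r+1}$ zeros on the real unit sphere.

Let $\widetilde Q^s$ have the components $\sum_is_{ji}|\ell_{ji}|\,m_{ji}$. This map is continuous and odd. By the Borsuk--Ulam theorem, it has at least two zeros on the sphere. Put $\sigma_{ji}(x)=1$ if $\ell_{ji}(x)\ge0$, and $\sigma_{ji}(x)=-1$ otherwise. With entrywise products of arrays,
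$$
\widetilde Q^s(x)=Q^{s\sigma(x)}(x).
$$
The map $(s,x)\mapsto(s\sigma(x),x)$ is injective. Hence there are at least $2\cdot2^{rn}$ pairs $(s,x)$ with $|x|=1$ and $Q^s(x)=0$. They involve at least $2^{rn-r}$ different arrays $s$. \fin

\section{Spaces of cotype 2}

The cotype 2 constant $C_2(E)$ is the least $C\in[1,\infty]$ such that
$$
\sum_i\|v_i\|^2\le C^2\,\E\Big\|\sum_i\eps_iv_i\Big\|^2
$$
for all finite families in $E$. It compares the second moments of $S$ and $Z$. We show that this is enough to compare $|S|$ and $\|Z\|$ pointwise on a full half of the sign vectors.

\begin{thm}\label{thm-cotype}
For every real normed space $E\ne\{0\}$,
$$
\tfrac1{12}\,C_2(E)\le K(E)\le10^8\,C_2(E).
$$
In particular, $K(E)<\infty$ if and only if $E$ has cotype $2$.
\end{thm}

We have not tried to optimize the constants. Separate tail estimates for $S$ and $Z$ cannot give the upper bound, because $\|Z\|$ may be arbitrarily small with probability $\frac12$ while $|S|$ is very large with positive probability.

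\subsection{Preliminary lemmas}

Fix an admissible family. Assume $C=C_2(E)<\infty$ and put $K=10^8C$. Call $(t,z)\in\R\times E$ \emph{good} if $|t|\le K\|z\|$, and \emph{bad} otherwise. For $J\subseteq\{1,\dots,n\}$, set
$$
S_J=\sum_{i\in J}a_i\eps_i,\qquad Z_J=\sum_{i\in J}\eps_iv_i,\qquad\rho(J)=(\E\|Z_J\|^2)^{1/2}.
$$
The function $\rho$ is increasing by Jensen's inequality, and it is subadditive. Also $\E S_J^2\le C^2\rho(J)^2$.

Lata{\l}a and Oleszkiewicz \cite{LO94} proved that $\E\|Z_J\|^2\le2(\E\|Z_J\|)^2$ in every normed space. With the Paley--Zygmund inequality, this gives
\begin{equation}\label{pz}
P\big(\|Z_J\|>\rho(J)/3\big)\ge\tfrac18\qquad\mbox{if }\rho(J)>0 .
\end{equation}
We will also use the inequality
\begin{equation}\label{max}
\max(\|z+x\|,\|z-x\|)\ge\max(\|z\|,\|x\|).
\end{equation}

\begin{lem}\label{lem-restart}
If $|t|\le50\max(\|z\|,\rho(J))$, then $(t+S_J,z+Z_J)$ is good with probability at least $\frac1{32}$.
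\end{lem}

\noindent{\bf Proof.} Let $m=\max(\|z\|,\rho(J))$. By (\ref{pz}), (\ref{max}) and the symmetry of $Z_J$, we have $P(\|z+Z_J\|\ge m/3)\ge\frac1{16}$. By Chebyshev's inequality, $P(|S_J|>6Cm)\le\frac1{36}$. So with probability at least $\frac1{16}-\frac1{36}>\frac1{32}$,
$$
|t+S_J|\le56Cm\le168C\,\|z+Z_J\| .
$$
Since $K\ge168C$, the lemma follows. \fin

\begin{lem}\label{lem-split}
Let $b>0$ and $k\in\mathbb N$. If $\|v_i\|\le b$ for all $i\in J$ and $\rho(J)\ge2kb$, then $J$ contains $k$ disjoint sets, each with $\rho\ge b$.
\end{lem}

\noindent{\bf Proof.} A minimal subset with $\rho\ge b$ has $\rho<2b$. After fewer than $k$ such subsets have been removed, the remainder has $\rho\ge2b$ by subadditivity, so we can remove another. \fin

The next lemma rests on the cases of one and three vectors in Kleitman's Littlewood--Offord theorem \cite{Kl70}. We include their short proofs.

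\begin{lem}\label{lem-three}
Let $J_1,\dots,J_k$ be disjoint, let $r>0$, and let $N$ be the number of $l$ with $\|Z_{J_l}\|>r$. Then
$$
P(\|Z\|\le r)\le P(N=0)+\tfrac12P(1\le N\le2)+\tfrac38P(N\ge3).
$$
\end{lem}

\noindent{\bf Proof.} Multiply each $Z_{J_l}$ by a new independent sign. This preserves the joint law of $Z$ and $N$. Now condition on the original signs. If $\|x_1\|>r$, at most one of the points $z\pm x_1$ has norm at most $r$.

Suppose that $x_1,x_2,x_3$ all have norm greater than $r$. The vertices $s\in\{-1,1\}^3$ with $\|z+\sum_ls_lx_l\|\le r$ are pairwise nonadjacent. If there were four of them, they would form a parity class. Summing over that class would give
$$
x_1=\frac14\sum_ss_1\Big(z+\sum_ls_lx_l\Big),
$$
and so $\|x_1\|\le r$. Hence there are at most three. \fin

\subsection{Proof of Theorem \ref{thm-cotype}}

We first show that $(S,Z)$ is good with probability at least $\frac12$. We may assume that $n\ge3$, that $\|v_1\|\ge\cdots\ge\|v_n\|$, and that $v_1\ne0$. Write $\rho_j=\rho(\{j+1,\dots,n\})$.

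\medskip
\textbf{Case 1}: $\rho_2>\|v_1\|/100$.

Normalize so that $\rho_0=1$, and put $r=10^{-6}$. We claim that
\begin{equation}\label{slack}
P(\|Z\|\le r)\le\tfrac12-\tfrac1{512}.
\end{equation}
Since $P(|S|>Kr)\le10^{-4}<\frac1{512}$, this will settle Case 1.

Case 1a: $\|v_1\|\le\frac1{200}$. Lemma \ref{lem-split} gives $100$ disjoint sets with $\rho\ge\frac1{200}$. By (\ref{pz}), the corresponding $N$ stochastically dominates a binomial variable with parameters $100$ and $\frac18$. Chebyshev's inequality gives $P(N\le2)\le\frac1{10}$. By Lemma \ref{lem-three}, $P(\|Z\|\le r)\le\frac38+\frac1{10}$, which implies (\ref{slack}).

Case 1b: $\|v_1\|>\frac1{200}$. Put $b=\rho_2/4$, so that $b>3r$. There are two disjoint subsets of $\{2,\dots,n\}$ with $\rho\ge b$. Indeed, we take $\{2\}$ and $\{3,\dots,n\}$ if $\|v_2\|\ge b$, and otherwise we apply Lemma \ref{lem-split} to $\{3,\dots,n\}$. Use these two sets and $\{1\}$ in Lemma \ref{lem-three}. Then $N\ge1$ always, and $P(N=3)\ge\frac1{64}$ by (\ref{pz}). This gives (\ref{slack}).

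\medskip
\textbf{Case 2}: $\rho_2\le\|v_1\|/100$.

Normalize so that $\|v_1\|=1$. By (\ref{max}), after replacing $(a_2,v_2)$ by its negative if necessary, we have $\|v_1+v_2\|\ge1$. Put
$$
p_\pm=(a_1\pm a_2,\ v_1\pm v_2),\qquad R_j=(S_j,Z_j)=\sum_{i=3}^j\eps_i(a_i,v_i),\quad2\le j\le n .
$$
Goodness is invariant under negation. By conditioning on $\eps_1$ and $\eps_2$, it therefore suffices to prove that
\begin{equation}\label{goal}
P(p_++R_n\ \mbox{is bad})\le P(p_-+R_n\ \mbox{is good}).
\end{equation}
Let $\sigma$ be the first $j$ with $|S_j|>2$ or $\|Z_j\|>\frac1{10}$, and let $W$ be the event that such a $j$ exists. For $i\ge3$ we have $|a_i|\le\|v_i\|\le\rho_2\le0.01$. So on $W$,
$$
|S_\sigma|\le2.01,\qquad\|Z_\sigma\|\le0.11 .
$$
We compare both sides of (\ref{goal}) with $P(W)$.

If $\|Z_n\|\le\frac12$ and $|S_n|\le4C$, then $p_++R_n$ is good. Hence, if it is bad, then $W$ occurs, and either $\|Z_n-Z_\sigma\|>\frac13$ or $|S_n-S_\sigma|>C$. Condition on the signs up to time $\sigma$ and apply Chebyshev's inequality. We get
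\begin{equation}\label{left}
P(p_++R_n\ \mbox{is bad})\le(9\rho_2^2+\rho_2^2)\,P(W)\le\frac{P(W)}{1000}.
\end{equation}

Call a time $j$ \emph{ready} if $(t,z)=p_-+R_j$ satisfies $|t|\le50\max(\|z\|,\rho_j)$. We claim that on $W$, at least one of the two paths $(R_j)$ and $(-R_j)$ has a ready time.

Suppose first that $\|Z_\sigma\|>\frac1{10}$. By (\ref{max}), one of the paths has $\|z\|>\frac1{10}$ at time $\sigma$. Both have $|t|\le5$ at that time, so $\sigma$ is ready for this path.

Suppose next that $|S_\sigma|>2$. Since $|a_1-a_2|\le2$, the first coordinate $t_j$ of $p_-+R_j$ reaches or crosses zero along one of the two paths. For that path, $t_jt_{j+1}\le0$ for some $j<\sigma$. Then $|t_j|\le|a_{j+1}|\le\rho_j$, so $j$ is ready. This proves the claim.

By symmetry, a ready time exists with probability at least $P(W)/2$. The first ready time is a stopping time. Applying Lemma \ref{lem-restart} at that time gives
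$$
P(p_-+R_n\ \mbox{is good})\ge\frac{P(W)}{64}.
$$
With (\ref{left}), this proves (\ref{goal}). Thus $K(E)\le10^8C_2(E)$.

\medskip
For the lower bound, let $K$ be any number such that $P(|S|\le K\|Z\|)\ge\frac12$ for all admissible families. Take vectors with $\sum\|v_i\|^2=1$. Put $a_i=U_i\|v_i\|$, where the $U_i$ are uniform on $[-1,1]$ and independent of each other and of the signs. Ball's cube slicing theorem \cite{Ba86} says that a linear combination of such variables, with a unit vector of coefficients, has density at most $1/\sqrt2$. Hence $P(|S|\le\frac16)<\frac14$. It follows that $P(K\|Z\|>\frac16)\ge\frac14$, and so $144K^2\,\E\|Z\|^2\ge1$. Thus $C_2(E)\le12K$. \fin

\section{Dependence on the dimension}

We now return to the inequality without a factor, and show that the restriction on the dimension in Theorem \ref{thm-plane} is necessary for general norms.

\begin{thm}\label{thm-dim}
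(i) There is a three-dimensional normed space $E$ with $T(E)\le\frac38$.

\noindent(ii) There is an absolute constant $c>0$ such that, for every $d\ge1$,
$$
\frac{c}{\sqrt d}\le\inf_{\dim E=d}T(E)\le\frac2{\sqrt d}.
$$
\end{thm}

\subsection{Two small-ball estimates}

Bounds like the first one are known; see for instance \cite[Section 2.4]{KK22}. We derive it from Katona's theorem \cite{Ka64}. For even $N$, that theorem says that a family of subsets of an $N$-element set, any two of which share at least two elements, has at most $\sum_{k>N/2}\binom Nk$ members.

\begin{lem}\label{lem-ball}
Let $0<b\le1$. If $|c_i|\le b$ for all $i$ and $\sum c_i^2\le1$, then $P(|\sum c_i\eps_i|\le b)\ge b/4$.
\end{lem}

\noindent{\bf Proof.} First consider $N$ coefficients in $[0,b]$, where $N\ge2$ is even. If two sign vectors both give a sum greater than $b$, adding the two sums shows that they have at least two plus signs in common. By Katona's theorem and symmetry, the sum lies in $[-b,b]$ with probability at least
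$$
2^{-N}\binom N{N/2}\ge(2N)^{-1/2}.
$$

In general, as long as two coefficients have absolute value at most $b/2$, condition on the product of their signs and replace them by their sum or difference. All coefficients stay in $[-b,b]$, and the expected sum of squares does not change. At the end, all but at most one exceed $b/2$ in absolute value. Pad with zeros up to the least positive even number $N$ of coefficients. Then $\E N\le2+4/b^2\le6/b^2$. By Jensen's inequality, the required probability is at least $(2\E N)^{-1/2}\ge b/4$. \fin

\begin{lem}\label{lem-wedge}
Let $w,y\in\R^n$ be orthonormal and let $0<\theta\le1$. If $\max_j|w_j|\le\theta/24$, then
$$
P\big(|w\cdot\eps|\le\theta\,|y\cdot\eps|\big)\ge\frac{\theta}{25000}.
$$
\end{lem}

\noindent{\bf Proof.} Put $U=w\cdot\eps$, $Y=y\cdot\eps$, $h=\theta/6$ and $\psi(x)=(\sin x/x)^4$. Then $\psi$ is the characteristic function of a sum of four independent variables uniform on $[-1,1]$. The density $m$ of that sum is supported on $[-4,4]$, is at most $\frac13$, and exceeds $\frac15$ on $[-1,1]$. We have
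\begin{equation}\label{four}
\E\big[\psi(U/h)Y^k\big]=h\int_{|t|\le4/h}m(ht)\,\E\big[e^{itU}Y^k\big]\,dt .
\end{equation}

Let $|t|\le4/h$, so that $|tw_j|\le1$. Put $\chi(t)=\prod_j\cos(tw_j)$ and $\tau_j=\tan(tw_j)$. Then
$$
\max(0,1-t^2/2)\le\chi(t)\le e^{-t^2/2},\qquad|\tau_j-tw_j|\le|tw_j|^3,
$$
and $\E[e^{itU}\prod_{j\in J}\eps_j]=\chi(t)\prod_{j\in J}(i\tau_j)$ for every set $J$. Since $w\cdot y=0$, we have $|\sum_jy_j\tau_j|\le|t|^3/24^2$. Hence
$$
\E\big[e^{itU}Y^2\big]=\chi(t)\Big(1-\Big(\sum_jy_j\tau_j\Big)^2+\sum_jy_j^2\tau_j^2\Big)\ge\chi(t)\Big(1-\frac{t^6}{24^4}\Big).
$$
Next, group the terms of $Y^4$ according to whether $0$, $2$ or $4$ indices occur an odd number of times. Since $\sum_j|y_j\tau_j|\le2|t|$, this gives
$$
\big|\E\big[e^{itU}Y^4\big]\big|\le\chi(t)\,(3+24t^2+16t^4).
$$
Substituting these bounds in (\ref{four}), we obtain
$$
\E\big[\psi(U/h)Y^2\big]\ge\frac h5-\frac{5\sqrt{2\pi}\,h}{24^4}\ge\frac h6,\qquad
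\E\big[\psi(U/h)Y^4\big]\le25\sqrt{2\pi}\,h\le63h .
$$
Also $x^2\psi(x)\le(\sin x/x)^2$, which is the characteristic function of a density on $[-2,2]$ bounded by $\frac12$. The same calculation therefore gives $\E[\psi(U/h)U^2]\le\frac12\sqrt{2\pi}\,h^3\le1.26\,h^3$.

Now let
$$
G=\psi(U/h)\Big(Y^2-\frac{U^2}{\theta^2}-\frac{Y^4}{1260}\Big).
$$
The three estimates show that $\E G\ge h(\frac16-0.035-0.05)\ge h/13$. On the other hand, $G\le315$ always, and $G\le0$ when $|U|>\theta|Y|$. So $P(|U|\le\theta|Y|)\ge h/4095\ge\theta/25000$. \fin

\subsection{Proof of Theorem \ref{thm-dim}}

(i) Equip $\R^3$ with the norm
$$
\|x\|=\min_{t\in\R}\big(|x_1-t|+|x_2-t|+|x_3-t|+2|t|\big).
$$
The minimum is attained at the median of $x_1,x_2,x_3,0,0$. Take
$$
v_1=(-3,1,1),\quad v_2=(1,-3,1),\quad v_3=(1,1,-3),\quad v_4=(3,3,3),
$$
and $a_i=\|v_i\|$, so that $a=(5,5,5,6)$.

If all signs are positive, then $S=21$ and $\|Z\|=4$. If exactly one sign is negative, then $S\ge9$, while $Z$ is $(-4,-4,-4)$ or a permutation of $(8,0,0)$, so $\|Z\|=8$. These five sign vectors and their negatives satisfy $|S|>\|Z\|$. Hence $P(|S|\le\|Z\|)\le\frac6{16}$.

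\medskip
(ii) For the upper bound, take $E=\ell_\infty^d$, $v_i=e_i$ and $a_i=1$ for $i\le d$. Then
$$
P(|S|\le\|Z\|)=P(|\eps_1+\cdots+\eps_d|\le1)\le2/\sqrt d .
$$

For the lower bound, let $\Gamma$ and $p_i$ be as in (\ref{light}), and put $D=d+1$. Let $F=\{s:\sum s_ip_i\in\Gamma\}$, which we may assume to be nonempty. We must bound $q=P(\eps\notin F\cup(-F))$ from below.

The vectors $(\varphi(p_1),\dots,\varphi(p_n))$, where $\varphi$ is a linear functional, form a subspace $V\subseteq\R^n$ of dimension at most $D$. Separating $\R p_i$ from $\Gamma$, as in Section 2.2, gives Euclidean unit vectors $w^{(i)}\in V$ with
\begin{equation}\label{sep}
w^{(i)}_i=0,\qquad w^{(i)}\cdot s>0\quad\mbox{for all }s\in F .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $V$, and put $u=w^{(1)}$. Since $\sum_iu_i^2=1$ and $\sum_i|\Pi e_i|^2\le D$, there is an $i$ with $u_i\ne0$ and $u_i^2\ge|\Pi e_i|^2/D$. Put $u'=w^{(i)}$. Then
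$$
|u_i|=|(u-u')\cdot\Pi e_i|\le|u-u'|\,|\Pi e_i|,
$$
so $|u-u'|\ge D^{-1/2}$. Also $u+u'\ne0$ by (\ref{sep}). Define
$$
w=\frac{u+u'}{|u+u'|},\qquad y=\frac{u-u'}{|u-u'|},\qquad\theta=\frac1{2\sqrt D}.
$$
The vectors $w$ and $y$ are orthonormal. For $s\in F$, (\ref{sep}) gives $(u+u')\cdot s>|(u-u')\cdot s|$, and hence
\begin{equation}\label{wedge}
w\cdot s>\theta\,|y\cdot s| .
\end{equation}

\textbf{Case 1}: $\max_j|w_j|\le\theta/24$. By (\ref{wedge}) and Lemma \ref{lem-wedge}, $q\ge\theta/25000$.

\textbf{Case 2}: $b:=\max_l|w_l|>\theta/24$. Choose $j$ with $|w_j|=b$. Suppose that $|\sum_{l\ne j}w_ls_l|\le b$, and let $s'$ be $s$ with its $j$-th coordinate negated. Then $(w\cdot s)(w\cdot s')\le0$. By (\ref{wedge}), $s$ and $s'$ are not both in $F$, and not both in $-F$. Since $w^{(j)}\cdot s=w^{(j)}\cdot s'$, it is also impossible that one lies in $F$ and the other in $-F$. So at least one of them lies outside $F\cup(-F)$. By Lemma \ref{lem-ball},
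$$
q\ge\frac12\,P\Big(\Big|\sum_{l\ne j}w_l\eps_l\Big|\le b\Big)\ge\frac b8\ge\frac{\theta}{192}.
$$

In both cases $q\ge(50000\sqrt{d+1})^{-1}$, which proves (ii). \fin

\end{document}
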